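\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}

\title{Nearly Minimax Optimal Reinforcement Learning for\\ Online Adaptive Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online adaptive influence maximization, an agent seeds one user-content pair per round while an unknown diffusion runs on a network. Huang et al.\ (2022) modeled this task as a $\gamma$-discounted MDP with $N$ users, $K$ contents, feature dimensions $d_1,d_2$ and decay rate $\Delta$, and proved a regret bound that grows like $\sqrt{NKT}$. We give a polynomial-time algorithm for their model with regret $\widetilde\cO\big(\sqrt{d_1d_2T}/(\Delta^{3/2}(1-\gamma))\big)$, plus a term that is polylogarithmic in $N$, $K$ and $T$. For $\gamma\ge1-\Delta$ we prove a lower bound that matches the leading term up to logarithmic factors. We also treat the variant in which seeding an already active pair has no effect.
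\end{abstract}

\section{Introduction}

Influence maximization (IM) asks which users of a social network should be seeded so that a content spreads as widely as possible \cite{kempe}. The problem is \emph{online} if the activation probabilities must be learned \cite{chen,wen}, and \emph{adaptive} if seeds may be chosen in response to the ongoing diffusion \cite{golovin}.

Huang et al.\ \cite{huang} combined the two settings in a discounted Markov decision process (MDP) whose activation probabilities are linear in an unknown tensor with $d=d_1^2d_2$ entries. Given a planning oracle, their algorithm \textsc{Morima} has regret
\begin{equation}\label{eq:old}
\widetilde\cO\Big(\frac{d\sqrt C/\Delta+\sqrt{dNK}}{\Delta^2(1-\gamma)^2}\sqrt T\Big)+\mathrm{polylog}(T)\text{ terms},
\end{equation}
where $C/(NK)$ bounds the edge weights and $\widetilde\cO$ hides logarithmic factors. We know of no later improvement of this bound and no lower bound for the model. The model is intended for $T\ll N$. In that regime, however, \eqref{eq:old} exceeds $T/(\Delta(1-\gamma))$, which bounds the regret of every policy (Section~\ref{sec:rl}).

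In this paper we determine the optimal rate. The main obstacle is that the cascades of different seeds overlap, and node-level feedback does not tell them apart. We avoid separating them. Our algorithm switches back and forth between two good seeds, and a fixed linear filter of the observed states recovers the difference between their discounted effects. A coarse model estimate then transfers these measurements to all users and contents. Our contributions are the following.
\begin{itemize}
\item We prove a regret bound with leading term $\widetilde\cO\big(\sqrt{d_1d_2T}/(\Delta^{3/2}(1-\gamma))\big)$ for a polynomial-time algorithm that uses no planning oracle (Theorem~\ref{thm:main}). This improves the leading term of \eqref{eq:old} by a factor of at least $\sqrt{d_1NK/\Delta}/(1-\gamma)$, up to logarithms. In the model as written in \cite{huang}, the bound $C/(NK)$ on edge weights is not needed.
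\item We prove a matching lower bound for $\gamma\ge1-\Delta$ (Theorem~\ref{thm:lower}). This range includes the choice $\gamma=1-o(\Delta)$ recommended in \cite{huang}.
\item If seeding an active pair has no effect, both results still hold once $NK$ exceeds about $C\sqrt{T/\Delta}$. For networks of arbitrary size we give a second, computationally inefficient algorithm. It loses a factor $\sqrt{d_1d_2}$ and still improves \eqref{eq:old} (Theorem~\ref{thm:opt}).
\end{itemize}

\paragraph{Related Works.}
The closest work is \cite{huang}. We take from it the model, the use of regression on node-level feedback, and the idea of bounding the number of active pairs through the decay rate. Other work on online IM with node-level feedback \cite{zhang,yang,agarwal} is non-adaptive: each round starts a fresh cascade from a seed set. Nearly optimal bounds for discounted linear mixture MDPs \cite{zgs} require a transition kernel that is linear in the parameter, whereas here the kernel is a product of $NK$ factors.

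Dynamical linear bandits \cite{mussi} are also close. There, actions drive a stable linear system with sub-Gaussian noise, a constant action is optimal, and the learner holds each action until the system settles. That work treats average reward, and its regret is linear in the action dimension. Here the objective is discounted, the noise grows with the number of active pairs, and the value of a seed is nonlinear in its content feature.

We use several known ideas. Our main algorithm combines phased elimination \cite[Chapter~22]{ls}, spanners \cite{ak,hk,bmv}, successor features \cite{barreto}, switchback experiments with burn-in periods \cite{hw}, and one-step correction of a pilot estimate \cite{dml}. The confidence region uses a covering argument as in \cite{rvr} and variance weights as in \cite{zgs}. The second algorithm uses extended value iteration \cite{jaksch} and slow switching \cite{aps}. The lower bound follows the averaging argument of \cite{auer}.

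\section{Problem Formulation}

We recall the model of \cite{huang}. Throughout, $|y|$ is the $\ell_1$ norm of a vector and $e_a$ is a standard basis vector.

\subsection{Tensor Network Diffusion Process}

There are $n=NK$ user-content pairs. A state $s\in\{0,1\}^n$ lists the active pairs. For $y\in\RR^n$, we write $y^k\in\RR^N$ for the block of content $k$. User $i$ has a feature $x_i\in\RR^{d_1}$ and content $k$ has a feature $\theta_k\in\RR^{d_2}$. Let $z$ denote the state after seeding.

\begin{assumption}[Bernoulli cascade]\label{as:ber}
There are nonnegative matrices $A^k\in\RR^{N\times N}$ such that, given $z$, the coordinates of the next state $s'$ are independent and $\PP(s'_{i,k}=1)=(A^kz^k)_i$.
\end{assumption}
\begin{assumption}[Linear tensor model]\label{as:lin}
$A^k_{ij}=\langle\mathcal T^*,x_i\otimes x_j\otimes\theta_k\rangle$ for an unknown tensor $\mathcal T^*$.
\end{assumption}
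\begin{assumption}[Small edge weights]\label{as:small}
$A^k_{ij}\le C/(NK)$ for all $i,j,k$.
\end{assumption}
\begin{assumption}[Diffusion decay]\label{as:decay}
Every column of every $A^k$ sums to at most $1-\Delta$, where $\Delta\in(0,1]$.
\end{assumption}

Let $A$ be the block diagonal matrix with blocks $A^k$. For a pair $a=(j,k)$, put $k(a)=k$ and $\psi_a=x_j\otimes\theta_k$. Let
\[
m=\dim\mathrm{span}\{\psi_a\}\le\min\{d_1d_2,\,n\}.
\]
We assume $m\ge1$, since otherwise $A=0$. By Lemma~\ref{lem:span}(i), we may choose coordinates on this span so that every $\psi_a$ lies in $[-1,1]^m$ and each of $e_1/2,\dots,e_m/2$ is the feature of some pair. Let $\Psi_k\in\RR^{m\times N}$ have columns $\psi_{(j,k)}$. Assumption~\ref{as:lin} gives one matrix $G\in\RR^{N\times m}$ with
\[
A^k=G\Psi_k\quad\text{for all }k .
\]
Each column of $G$ is twice a column of some $A^k$, so it has $\ell_1$ norm at most $2$.

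\subsection{Reinforcement Learning Model}\label{sec:rl}

The campaign starts from $s_1=0$; the population bound in \cite{huang} also presupposes a small initial state. In round $t$ the agent observes $s_t$, receives the reward $v^\top s_t$ with $v\in[0,1]^n$, and seeds a pair $a_t$. We consider two seeding rules:
\[
z_t=s_t+e_{a_t}\quad(\text{additive}),\qquad z_t=\max\{s_t,e_{a_t}\}\ \text{coordinatewise}\quad(\text{saturating}).
\]
The additive rule is the one written in \cite{huang}. The saturating rule is the natural alternative if $z_t$ must stay binary. The agent knows the features, $v$, $\Delta$, the discount factor $\gamma\in(0,1)$ and the horizon $T$. Let $\cF_t$ be generated by $s_1,a_1,\dots,s_t,a_t$, and let $\xi_{t+1}=s_{t+1}-Az_t$. The value of a history-dependent policy $\pi$ in round $t$ is
\[
V^\pi_t(s_t)=\E^\pi\Big[\sum_{i\ge0}\gamma^iv^\top s_{t+i}\,\Big|\,s_1,\dots,s_t\Big],
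\]
and $V^*$, $Q^*$ are the optimal value functions.

\paragraph{Relation between the value function and per-seed influence.}
Define
\[
H=\frac1{1-\gamma(1-\Delta)}\le\min\Big\{\frac1\Delta,\frac1{1-\gamma}\Big\},\qquad w=(I-\gamma A^\top)^{-1}v,\qquad q=w-v=\gamma A^\top w .
\]
The vector $q$ is a Katz index \cite{katz}. Its entries lie in $[0,H]$, and we write $q^*=\max_aq_a$. Since $\gamma\E[w^\top s_{t+1}|\cF_t]=q^\top z_t$, we have $v^\top s_t=w^\top s_t-\gamma\E[w^\top s_{t+1}|\cF_t]+q^\top(z_t-s_t)$. The discounted sum telescopes to
\begin{equation}\label{eq:value}
V_t^\pi(s_t)=w^\top s_t+\E^\pi\Big[\sum_{i\ge0}\gamma^iq^\top(z_{t+i}-s_{t+i})\,\Big|\,s_1,\dots,s_t\Big].
\end{equation}
Under either rule, it follows that $V^*(s)\le w^\top s+q^*/(1-\gamma)$ and that every policy is within $H/(1-\gamma)$ of optimal. Under the additive rule, it is optimal to seed a maximizer of $q$ in every round, so the whole difficulty lies in learning $q$. Under the saturating rule the optimal action can depend on the state.

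\section{Algorithm}\label{sec:alg}

The algorithm first builds a coarse model and then eliminates seeds in phases. For a confidence level $\delta\in(0,1)$, its parameters are
\begin{gather*}
\ell=\lceil5\log(4nT/\delta)\rceil,\qquad W=\lceil\ell/\Delta\rceil,\qquad R=3(m+1),\\
T_0=\lceil2^{28}m^7\ell^3/\Delta^3\rceil,\qquad \epsilon_p=2^{1-p}/\Delta,\qquad L_p=(17\,\ell\,2^p)^2 .
\end{gather*}

\textbf{Reduced model and contrasts.}
Let $F_k\in[-1,1]^{(m+1)\times N}$ consist of the row $(v^k)^\top$, numbered $0$, followed by $\Psi_k$. Put $\bar G=[\,0\ \ G\,]\in\RR^{N\times(m+1)}$ and $B_k=F_k\bar G$. Then $A^k=\bar GF_k$, and so
\begin{equation}\label{eq:transfer}
F_kA^{k'}=B_kF_{k'}\qquad\text{for all }k,k' .
\end{equation}
This identity lets observations of content $k'$ inform us about content $k$.

A \emph{contrast} is a triple $\iota=(a,a',k)$ with $k\in\{k(a),k(a')\}$; we allow $a=a'$. Its immediate feature and its successor feature are
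\[
f_\iota=F_k(e_a-e_{a'})^k,\qquad h_\iota=F_k(I-\gamma A^k)^{-1}(e_a-e_{a'})^k .
\]
The first is known and the second must be learned. We have $\|h_\iota\|_\infty\le2H\le\epsilon_0$ and
\begin{equation}\label{eq:h}
h_\iota=f_\iota+\gamma B_kh_\iota,\qquad q_a-q_{a'}=v_{a'}-v_a+\sum_{k\in\{k(a),k(a')\}}(h_{(a,a',k)})_0 .
\end{equation}

\textbf{Weighted regression for a pilot estimate.}
Let $\phi_t^k=\Psi_kz_t^k$ and $\Theta=\{\vartheta\in\RR^m:|\vartheta^\top\psi_a|\le1\text{ for all }a\}\subseteq[-2,2]^m$. For $u\in[-1,1]^N$ we have $G^\top u\in\Theta$, and we estimate this vector by
\begin{equation}\label{eq:ls}
\hat\vartheta_t(u)\in\arg\min_{\vartheta\in\Theta}\sum_{\tau<t}\sum_k\frac{(\vartheta^\top\phi_\tau^k-u^\top s^k_{\tau+1})^2}{|z_\tau^k|},\qquad
\Sigma_t=I+\sum_{\tau<t}\sum_k\frac{\phi_\tau^k(\phi_\tau^k)^\top}{|z_\tau^k|}.
\end{equation}
Terms with $z_\tau^k=0$ are always omitted.

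In each of the first $T_0$ rounds we form two candidate seeds. The first, $a=(j,k)$, maximizes $\|\psi_a\|_{\Sigma_t^{-1}}$. The second, $a'$, maximizes $\|\psi_{a'}-\psi_a\|_{\Sigma_t^{-1}}$ among pairs with the same content $k$. We play the candidate that makes $\|\phi_t^k\|_{\Sigma_t^{-1}}$ larger. After these rounds we build $\hat B_k$ row by row: each row $u^\top$ of $F_k$ gives the row $(0,\hat\vartheta_{T_0+1}(u)^\top)$. We set $P_k=(I-\gamma\hat B_k)^{-1}$.

\textbf{Switchback cycles.}
A \emph{cycle} for $(a,a',k)$ seeds $a'$ for $2W$ rounds and then $a$ for $2W$ rounds. Its $i$-th round has weight
\[
\alpha_i=\begin{cases}0,&1\le i\le W,\\ -1/W,&W<i\le2W,\\ (1-\gamma)\gamma^{i-2W-1},&2W<i\le3W,\\ \gamma^W/W,&3W<i\le4W.\end{cases}
\]
The first quarter lets the past decay, and the second measures the baseline under $a'$. The last two take a discounted average of the response to the switch.

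\textbf{Corrected estimates.}
Phase $p$ starts with estimates $\hat h^{p-1}_\iota$ for all contrasts between surviving seeds. By Lemma~\ref{lem:span}(ii), we select $R$ of these contrasts, $\iota_1,\dots,\iota_R$, and coefficients such that
\begin{equation}\label{eq:design}
\hat h_\iota^{p-1}=\sum_{r=1}^Rc_{\iota r}\hat h_{\iota_r}^{p-1},\qquad\sum_{r=1}^Rc_{\iota r}^2\le1 .
\end{equation}
Let $k_r$ be the content of $\iota_r$. We run $L_p$ cycles for $\iota_r$. Let $Z_r$ and $Y_r$ be the averages over these cycles of $\sum_i\alpha_iz_i^{k_r}$ and $\sum_i\alpha_is_{i+1}^{k_r}$, with rounds numbered within each cycle. For $\iota=(a,a',k)$ the new estimate is
\begin{equation}\label{eq:update}
\hat h_\iota^p=P_k\Big[f_\iota+\gamma\sum_{r=1}^Rc_{\iota r}\big(F_kY_r-\hat B_kF_{k_r}Z_r\big)\Big].
\end{equation}
Substituting $\hat h^p$ for $h$ in \eqref{eq:h} gives an estimate $\hat D_p(a,a')$ of $q_a-q_{a'}$.

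\begin{algorithm}[h]
\caption{Switchback Elimination for Influence Maximization}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run the $T_0$ pilot rounds and compute $\hat B_k$ and $P_k$ for every $k$.
\STATE Set $\cA_1=[N]\times[K]$ and $\hat h^0_\iota=0$ for all $\iota$.
\FOR{$p=1,2,\dots$}
\STATE Choose $\iota_1,\dots,\iota_R$ satisfying \eqref{eq:design} for the contrasts with $a,a'\in\cA_p$.
\STATE Run $L_p$ cycles for each $\iota_r$. In the first round of the phase, repeat the previous action instead of the scheduled one.
\STATE Compute $\hat h^p$ by \eqref{eq:update} and set $\cA_{p+1}=\{a'\in\cA_p:\max_{a\in\cA_p}\hat D_p(a,a')\le2\epsilon_p\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Full algorithm.}
Algorithm~\ref{alg:main} collects these steps. It stops after round $T$, or earlier if some $I-\gamma\hat B_k$ is singular or some $\cA_p$ is empty. After stopping it repeats its last action forever. The algorithm is deterministic. It solves $K(m+1)$ convex quadratic programs and runs $\cO(\log T)$ phases with at most $2n^2$ contrasts each. Its running time is therefore polynomial in $N,K,d_1,d_2$ and $T$.

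\section{Regret Analysis}

We use the same regret as \cite{huang}.
\begin{definition}
The regret of a policy $\pi$ is $\reg(T)=\sum_{t=1}^T\big(V^*(s_t)-V_t^\pi(s_t)\big)$.
\end{definition}

Our main theorem follows. The notation $\cO(\cdot)$ hides only absolute constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:ber}, \ref{as:lin} and \ref{as:decay} hold. Suppose that either
\begin{itemize}
\item[(a)] seeding is additive, or
\item[(b)] seeding is saturating, Assumption~\ref{as:small} holds, and $NK\ge16C\sqrt{TW}$.
\end{itemize}
Then with probability at least $1-2\delta$, Algorithm~\ref{alg:main} satisfies
\[
\reg(T)\le\cO\Big(\frac{\sqrt{m\ell^3T}}{\Delta^{3/2}(1-\gamma)}+\frac{m^7\ell^3}{\Delta^4(1-\gamma)}\Big),
\]
where $m\le d_1d_2$ and $\ell=\lceil5\log(4NKT/\delta)\rceil$.
\end{theorem}

The network size enters the bound only through $\ell$. The second term plays the role of the polylogarithmic terms in \eqref{eq:old}, which are linear in $NK$ there. Condition (b) allows $T$ to be almost quadratic in $NK$. The next theorem shows that the first term is optimal up to logarithms.

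\begin{theorem}\label{thm:lower}
Let $d_1\ge2$, $d_1d_2\ge4$, $\Delta\le1/4$ and $\gamma\ge1-\Delta$. Let $K\ge d_2$, $N\ge12d_1/\Delta^2$ and $T\ge\max\{d_1d_2/\Delta,\,1/(1-\gamma)\}$. Under either seeding rule, for every algorithm there is an instance satisfying Assumptions~\ref{as:ber}--\ref{as:decay} with $C=d_1K$ on which
\[
\E\,\reg(T)\ge\frac{\sqrt{d_1d_2T}}{3000\,\Delta^{3/2}(1-\gamma)} .
\]
\end{theorem}

Since $\reg(T)\le TH/(1-\gamma)$ always holds, taking $\delta=1/(2T)$ turns Theorem~\ref{thm:main} into a bound in expectation. The two theorems then match up to logarithmic factors for $T\ge(d_1d_2)^{13}/\Delta^5$. Our last result covers shorter horizons, and saturating seeding on small networks.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:ber}, \ref{as:lin} and \ref{as:decay} hold. Under either seeding rule, with probability at least $1-\delta$, the algorithm of Appendix~\ref{app:opt} satisfies
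\[
\reg(T)\le\cO\Big(\frac{m\sqrt{\ell^3T}}{\Delta^{3/2}(1-\gamma)}+\frac{m\ell^2}{\Delta^2(1-\gamma)}+\frac{\ell}{\Delta(1-\gamma)^2}\Big).
\]
\end{theorem}

We have $m\le\min\{d,NK\}\le\sqrt{dNK}$. Hence, up to logarithms, each of these three terms is at most the leading term of \eqref{eq:old} for all parameter values.

The theorems are proved in Appendices~\ref{app:main}, \ref{app:lower} and \ref{app:opt}. We outline the first proof here.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
There are four steps.

\textbf{Number of active pairs.} An exponential moment bound gives $|z_t|=\widetilde\cO(1/\Delta)$, in place of the $\widetilde\cO(1/\Delta^2)$ of \cite{huang}. A bounded linear function of $\xi_{t+1}$ therefore has conditional variance $\widetilde\cO(1/\Delta)$.

\textbf{One cycle.} The weights $\alpha_i$ sum to zero, and their tail sums after the switch are $1,\gamma,\dots,\gamma^W$. So $\sum_i\alpha_iz_i$ measures $(I-\gamma A)^{-1}(e_a-e_{a'})$ with negligible bias. The measurement takes $\widetilde\cO(1/\Delta)$ rounds, and its noise in each feature coordinate is $\widetilde\cO(1/\Delta)$.

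\textbf{Contraction of the error.} The coefficients in \eqref{eq:design} come from estimated features, which causes an error of order $\sqrt R\,\epsilon_{p-1}$. In \eqref{eq:update} this error is multiplied by the error of the pilot, which is at most $1/(8\sqrt R)$. The coefficients are fixed before the data of the phase arrive, so the noise can be bounded one coordinate at a time, with no polynomial factor in $m$. This gives $\|\hat h^p_\iota-h_\iota\|_\infty\le\epsilon_p$.

\textbf{Regret decomposition.} Phase $p$ lasts $\widetilde\cO(m/(\Delta^3\epsilon_p^2))$ rounds and plays seeds with $q^*-q_a=\cO(\epsilon_p)$. We sum over phases and apply \eqref{eq:value}. In case (b), seeds rarely hit active pairs, and these rounds change only the constants.
\end{proof}

\section{Conclusion}

We have shown that for $\gamma\ge1-\Delta$ and long horizons, the minimax regret in the model of \cite{huang} is $\sqrt{d_1d_2T}/(\Delta^{3/2}(1-\gamma))$ up to logarithms, and that a polynomial-time algorithm attains it. The results are theoretical, and the pilot stage is too long for practical use with our constants. Three questions remain open. The first is whether the factor $m^7$ can be reduced to $m$. The second is the optimal rate when $1-\gamma\gg\Delta$ or $C\ll d_1K$. The third concerns saturating seeding outside condition (b), where our bounds differ by a factor $\sqrt{d_1d_2}$.

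\appendix

\section{Concentration and the Confidence Region}

This section applies to any policy and either seeding rule, under Assumptions~\ref{as:ber}, \ref{as:lin} and \ref{as:decay}. Put
\[
\Lambda=4\ell/\Delta,\qquad\beta=4\sqrt{m\ell},\qquad\cE_0=\{|z_t|\le\Lambda\text{ for all }t\le T+1\}.
\]
Note that $\ell\ge7$. Every diagonal entry of $\Sigma_{T+1}$ is at most $1+T(n+1)\le e^\ell$, so
\begin{equation}\label{eq:det}
\log\det\Sigma_{T+1}\le m\ell .
\end{equation}

\subsection{Main Lemma}

\begin{lem}[Confidence region]\label{lem:conf}
Fix $u\in[-1,1]^N$ and $t\le T+1$. With probability at least $1-e^{-2m\ell}$, we have $\|\hat\vartheta_t(u)-G^\top u\|_{\Sigma_t}\le\beta$.
\end{lem}

We first state two concentration lemmas that are used throughout.

\begin{lem}[Number of active pairs]\label{lem:pop}
For all $t\ge1$ and $i\ge0$,
\[
\E\big[|z_{t+i}|\,\big|\,\cF_t\big]\le\max\{|z_t|,1/\Delta\},\qquad\E|z_t|\le1/\Delta,\qquad\E|z_t|^2\le6/\Delta^2 .
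\]
Moreover, $\PP(\cE_0^c)\le Te^{-\ell}$.
\end{lem}

\begin{lem}[Noise]\label{lem:noise}
Order the $n$ pairs arbitrarily. For $t\le T$, let $g_t\in\RR^n$ be such that $g_{t,i}$ is determined by $\cF_t$ and the coordinates of $s_{t+1}$ before $i$. Put $S=\sum_{t\le T}g_t^\top\xi_{t+1}$.
\begin{itemize}
\item[(i)] If $\|g_t^k\|_\infty\le b_t^k\le1$ with $b_t^k$ being $\cF_t$-measurable, then $\E\exp\big(S-\sum_{t,k}(b_t^k)^2|z_t^k|\big)\le1$.
\item[(ii)] If $\|g_t\|_\infty\le b_t$ with $b_t$ being $\cF_t$-measurable, and $\sum_tb_t^2\le b^2$ for a constant $b>0$, then $\PP\big(\cE_0\cap\{|S|>4b\ell/\sqrt\Delta\}\big)\le2e^{-\ell}$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\zeta=\sum_{\tau<t}\sum_k\phi_\tau^k\,u^\top\xi^k_{\tau+1}/|z^k_\tau|$ and $\Phi(\vartheta)=\vartheta^\top\zeta-\vartheta^\top(\Sigma_t-I)\vartheta$. For $\vartheta\in\Theta$ we have $|\vartheta^\top\phi_\tau^k|\le|z_\tau^k|$. Lemma~\ref{lem:noise}(i), with $g_\tau^k=(\vartheta^\top\phi^k_\tau/|z^k_\tau|)u$ and $b_\tau^k=|\vartheta^\top\phi^k_\tau|/|z^k_\tau|$ for $\tau<t$, gives $\E e^{\Phi(\vartheta)}\le1$.

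The set $\Theta$ is the unit ball of a norm. In this norm, $\Phi$ is Lipschitz on $\Theta$ with constant $\sum_{\tau<t}(|\xi_{\tau+1}|+2|z_\tau|)\le5nT$. The ball has a $1/(5nT)$-net of size at most $(15nT)^m\le e^{m\ell}$. By Markov's inequality and a union bound, $\sup_\Theta\Phi\le1+3m\ell$ with probability at least $1-e^{-2m\ell}$.

Let $D=\hat\vartheta_t(u)-G^\top u$, so that $D/2\in\Theta$ and $\|D\|_2^2\le16m$. First-order optimality in \eqref{eq:ls} gives $D^\top(\Sigma_t-I)D\le D^\top\zeta$. Hence $\Phi(D/2)\ge D^\top(\Sigma_t-I)D/4$, and
\[
\|D\|^2_{\Sigma_t}\le16m+4(1+3m\ell)\le16m\ell .\qedhere
\]
\end{proof}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
We have $|z_1|=1$, $|z_{t+1}|\le|s_{t+1}|+1$ and $\E[|s_{t+1}|\,|\,\cF_t]\le(1-\Delta)|z_t|$. The first two claims follow by induction. Let $\lambda=\Delta/2$. By conditional independence,
\[
\E[e^{\lambda|s_{t+1}|}|\cF_t]\le\exp\big((e^\lambda-1)(1-2\lambda)|z_t|\big)\le\exp\big(\lambda(1-\lambda)|z_t|\big).
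\]
By Jensen's inequality, $y_t=\log\E e^{\lambda|z_t|}$ satisfies $y_{t+1}\le\lambda+(1-\lambda)y_t$. Since $y_1=\lambda$, we get $\E e^{\lambda|z_t|}\le e$ for all $t$. The inequality $x^2\le4e^{x-2}$ for $x\ge0$ gives the second moment bound. Markov's inequality gives $\PP(\cE_0^c)\le(T+1)e^{1-2\ell}\le Te^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
If $X$ is Bernoulli with mean $\mu$ and $|g|\le1$, then $\E e^{g(X-\mu)}\le e^{\mu(e^g-1-g)}\le e^{\mu g^2}$. Reveal the coordinates one at a time and use $|A^kz_t^k|\le|z_t^k|$ to obtain (i). For (ii), apply (i) to $\pm\lambda g_t$ with $\lambda=\sqrt\Delta/(2b)$. On $\cE_0$ the subtracted sum is at most $\lambda^2b^2\Lambda=\ell$. So $\PP(\cE_0\cap\{\lambda|S|>2\ell\})\le2e^{-\ell}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Additional Notation.}
If $T\le T_0$, the theorem follows from $\reg(T)\le TH/(1-\gamma)$. So assume $T>T_0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_1$ is the largest absolute column sum. Put
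\[
\eta=\frac1{8\sqrt R},\qquad J_k=\gamma P_k(B_k-\hat B_k).
\]

In every round $t\ge2$, the action comes from an $\cF_{t-1}$-measurable list of at most two pairs. In the pilot stage this holds because $\Sigma_t$ depends only on $z_1,\dots,z_{t-1}$. In a phase it holds because the first round repeats the previous action, and the remaining actions are determined by the history up to that first round. It clearly holds after the algorithm stops.

In case (b), call round $t$ \emph{blocked}, and set $\chi_t=1$, if a pair on its list is active in $s_t$. Otherwise set $\chi_t=0$. In case (a), set $\chi_t=0$ for all $t$. In both cases $\chi_1=0$ and
\[
z_t=s_t+e_{a_t}-\kappa_t,\qquad\text{where }\kappa_t\in\{0,e_{a_t}\}\text{ and }|\kappa_t|\le\chi_t .
\]
In case (b), Assumption~\ref{as:small} gives $\E[\chi_t|\cF_{t-1}]\le2C|z_{t-1}|/n$. So in both cases
\begin{equation}\label{eq:chi}
\E[\chi_t|\cF_{t-1}]\le\frac{|z_{t-1}|}{8\sqrt{TW}} .
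\end{equation}

\textbf{Key Lemmas.}

\begin{lem}[Blocked rounds]\label{lem:block}
There is an event $\cE_1\subseteq\cE_0$ with $\PP(\cE_0\setminus\cE_1)\le T^2e^{-\ell}$ on which every interval of $T'\ge W$ rounds in $[1,T]$ contains at most $(2\ell/\Delta)\sqrt{T'/W}$ blocked rounds.
\end{lem}

\begin{lem}[Pilot estimate]\label{lem:pilot}
There is an event $\cE_2\subseteq\cE_1$ with $\PP(\cE_1\setminus\cE_2)\le2n^2e^{-\ell}$ on which, for every $k$, the matrix $P_k$ exists, $\|J_k\|_\infty\le\eta$, and all entries of $P_kF_k$ lie in $[-2H,2H]$.
\end{lem}

\begin{lem}[One cycle]\label{lem:cycle}
Number the rounds of a cycle for $(a,a',k)$ by $1,\dots,4W$. Whatever action is played in round $1$,
\[
\sum_i\alpha_iz_i=(I-\gamma A)^{-1}(e_a-e_{a'})+\rho+\sum_{j=2}^{4W}\Gamma_j(\xi_j-\kappa_j),\qquad\Gamma_j=\sum_{i\ge j}\alpha_iA^{i-j},
\]
where $|\rho|\le(2|z_1|+4/\Delta)e^{-\ell}$. Moreover, $\|\Gamma_j\|_1\le2$, $\sum_j\|\Gamma_j\|_1^2\le4/\Delta$ and $\sum_i\alpha_i^2\le3/H$.
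\end{lem}

\begin{lem}[Accuracy]\label{lem:acc}
There is an event $\cE_3\subseteq\cE_2$ with $\PP(\cE_2\setminus\cE_3)\le16n^3Te^{-\ell}$ on which $\|\hat h_\iota^p-h_\iota\|_\infty\le\epsilon_p$ for every completed phase $p$ and every contrast $\iota$ between seeds of $\cA_p$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:pop}, \ref{lem:block}, \ref{lem:pilot} and \ref{lem:acc}, $\PP(\cE_3^c)\le20n^3T^2e^{-\ell}\le\delta/T$.

On $\cE_3$, each $\hat D_p(a,a')$ is within $2\epsilon_p$ of $q_a-q_{a'}$. So a maximizer of $q$ is never eliminated, and every $a\in\cA_{p+1}$ has $q^*-q_a\le4\epsilon_p$. Every action played in phase $p$, including the repeated first action, therefore has $q^*-q_a\le16\epsilon_p$. (For $p\le2$ this follows from $q^*\le H$.) If round $t$ lies in phase $p$, then
\[
t-T_0\le\sum_{p'\le p}4WRL_{p'}=\cO\big(m\ell^3/(\Delta^3\epsilon_p^2)\big).
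\]
For a suitable absolute constant $c_0$, define the nonincreasing deterministic sequence
\[
\bar g_t=H\quad(t\le T_0),\qquad\bar g_t=\min\Big\{H,\ c_0\sqrt{\frac{m\ell^3}{\Delta^3(t-T_0)}}\Big\}\quad(T_0<t\le T).
\]
Since $a_{t'}=a_T$ for $t'>T$, on $\cE_3$ we have $q^*-q_{a_{t'}}\le\bar g_t$ for all $t\le T$ and $t'\ge t$. By \eqref{eq:value},
\begin{align*}
V^*(s_t)-V_t^\pi(s_t)&\le\sum_{i\ge0}\gamma^i\,\E[q^*-q_{a_{t+i}}+H\chi_{t+i}\,|\,\cF_t]\\
&\le\frac{\bar g_t+H\,\PP(\cE_3^c|\cF_t)}{1-\gamma}+H\sum_{i\ge0}\gamma^i\,\E[\chi_{t+i}|\cF_t].
\end{align*}

We sum over $t\le T$. First, $\sum_t\bar g_t\le HT_0+2c_0\sqrt{m\ell^3T/\Delta^3}$. Second, $\sum_t\PP(\cE_3^c|\cF_t)$ has mean at most $\delta$, so it is at most $1$ with probability at least $1-\delta$. Third, on $\cE_1$, Lemma~\ref{lem:block} bounds $\sum_t\chi_t$, while \eqref{eq:chi} and Lemma~\ref{lem:pop} give $\E[\chi_{t+i}|\cF_t]\le\Lambda/(8\sqrt{TW})$ for $i\ge1$. The blocked rounds thus contribute at most
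\[
\frac H{1-\gamma}\cdot\frac{3\ell}\Delta\sqrt{T/W}\le\frac{3\sqrt{\ell T}}{\Delta^{3/2}(1-\gamma)} .
\]
Adding the three bounds and using $H\le1/\Delta$ proves the theorem.
\end{proof}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Apply Lemma~\ref{lem:mult} to each of the at most $T^2$ intervals. On $\cE_0$, outside the failure events, \eqref{eq:chi} bounds the number of blocked rounds by $\ell T'/(\Delta\sqrt{TW})+\ell$. Since $W\le T'\le T$, each of these two terms is at most $(\ell/\Delta)\sqrt{T'/W}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $\cE_2$ be the part of $\cE_1$ on which the conclusion of Lemma~\ref{lem:conf} holds at time $T_0+1$ for all $K(m+1)\le2n^2$ rows of the matrices $F_k$. We work on $\cE_2$.

\emph{Coverage.} Write $\|\cdot\|_{(t)}$ for $\|\cdot\|_{\Sigma_t^{-1}}$, and let $\omega_t=\max_a\|\psi_a\|_{(t)}$. This sequence is nonincreasing. Take an unblocked pilot round $t$, with candidates $a,a'$ of content $k$. We claim that $\|\phi_t^k\|_{(t)}\ge\omega_t/4$.

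The two candidate values of $\phi_t^k$ differ by $\psi_{a'}-\psi_a$, so the claim holds if $\|\psi_{a'}-\psi_a\|_{(t)}\ge\omega_t/2$. Otherwise, by the choice of $a'$, every feature of content $k$ is within $\omega_t/2$ of $\psi_a$. So is the convex combination $\phi_t^k/|z_t^k|$. As $|z_t^k|\ge1$, we get $\|\phi_t^k\|_{(t)}\ge\omega_t/2$, and the claim holds again.

Put $\omega=\omega_{T_0+1}$. By the claim, each unblocked pilot round multiplies $\det\Sigma_t$ by at least $1+\omega^2/(16\Lambda)$. By Lemma~\ref{lem:block}, at most $2\sqrt{WT_0}\le T_0/2$ pilot rounds are blocked. Now \eqref{eq:det} and $T_0\ge2m\ell$ give
\[
\omega^2\le16\Lambda(e^{2m\ell/T_0}-1)\le64\Lambda m\ell/T_0 .
\]
Each $e_r/2$ is a feature, so by Cauchy--Schwarz every entry of $\hat B_k-B_k$ is at most $2\beta\omega$ in absolute value. Column $0$ vanishes. Hence $\|\hat B_k-B_k\|_\infty\le2m\beta\omega\le64m^2\ell\sqrt{\Lambda/T_0}$.

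\emph{Inversion.} Let $S_k=(I-\gamma A^k)^{-1}$, so that $\|S_k\|_1\le H$. From $A^k=\bar GF_k$ and $B_k=F_k\bar G$ we get
\[
(I-\gamma B_k)^{-1}=I+\gamma F_kS_k\bar G,\qquad(I-\gamma B_k)^{-1}F_k=F_kS_k .
\]
The entries of $F_kS_k$ lie in $[-H,H]$, and those of $F_kS_k\bar G$ lie in $[-2H,2H]$. Thus $\|(I-\gamma B_k)^{-1}\|_\infty\le1+2mH\le3m/\Delta$. The matrix $E=\gamma(I-\gamma B_k)^{-1}(B_k-\hat B_k)$ therefore satisfies
\[
\|E\|_\infty\le384\sqrt{\frac{m^6\ell^3}{\Delta^3T_0}}\le\frac{384}{2^{14}\sqrt m}\le\frac\eta2 ,
\]
where we used $R\le6m$. Since $I-\gamma\hat B_k=(I-\gamma B_k)(I+E)$, the matrix $P_k$ exists. Moreover, $J_k=(I+E)^{-1}E$ and $P_kF_k=(I+E)^{-1}F_kS_k$. The lemma follows from $\|(I+E)^{-1}\|_\infty\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Let $\bar z=(I-A)^{-1}e_{a'}$, so that $|\bar z|\le1/\Delta$. For $i\ge2$ we have $z_i-\bar z=A(z_{i-1}-\bar z)+(e_{a_i}-e_{a'})+\xi_i-\kappa_i$. Unrolling gives
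\[
z_i=\bar z+A^{i-1}(z_1-\bar z)+\sum_{\nu=0}^{i-2W-1}A^\nu(e_a-e_{a'})+\sum_{j=2}^iA^{i-j}(\xi_j-\kappa_j).
\]
Multiply by $\alpha_i$ and sum. We use $\sum_i\alpha_i=0$, $\sum_i|\alpha_i|=2$, $\|A\|_1\le1-\Delta$ and $(1-\Delta)^W\le e^{-\ell}$.

The term $\bar z$ cancels. Since $\alpha_i=0$ for $i\le W$, the second term contributes at most $2(|z_1|+1/\Delta)e^{-\ell}$ to $|\rho|$. In the third term, the coefficient of $A^\nu(e_a-e_{a'})$ is $\sum_{i\ge2W+1+\nu}\alpha_i$. It equals $\gamma^\nu$ for $\nu\le W$ and lies in $[0,1]$ for $\nu>W$. So the third term is within $2e^{-\ell}/\Delta$ of $(I-\gamma A)^{-1}(e_a-e_{a'})$. This proves the decomposition.

Next, $\|\Gamma_j\|_1\le\sum_{i\ge j}|\alpha_i|(1-\Delta)^{i-j}$. These numbers are at most $2$ and sum to at most $2/\Delta$, so their squares sum to at most $4/\Delta$. Finally, $\sum_i\alpha_i^2\le2/W+(1-\gamma)\le3/H$.
\end{proof}

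\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We use induction on $p$, starting from $\|\hat h^0_\iota-h_\iota\|_\infty\le\epsilon_0$. Fix a completed phase $p$ and a contrast $\iota=(a,a',k)$. Write $L=L_p\le T$, $c_r=c_{\iota r}$ and $\sigma=\ell/(\Delta\sqrt L)$. Note that $17\sigma=\epsilon_p/2$.

Let $\Xi_r$ be the average of $\sum_i\alpha_i\xi_{i+1}^{k_r}$ over the cycles for $\iota_r$. Then $Y_r=A^{k_r}Z_r+\Xi_r$, and \eqref{eq:transfer} gives $F_kY_r=B_kF_{k_r}Z_r+F_k\Xi_r$. By \eqref{eq:h}, $h_\iota=P_kf_\iota+J_kh_\iota$. Subtracting this from \eqref{eq:update} yields
\[
\hat h^p_\iota-h_\iota=\underbrace{J_k\Big(\sum_rc_rh_{\iota_r}-h_\iota\Big)}_{\rm(I)}+\underbrace{J_k\sum_rc_r(F_{k_r}Z_r-h_{\iota_r})}_{\rm(II)}+\underbrace{\gamma P_kF_k\sum_rc_r\Xi_r}_{\rm(III)} .
\]
We bound each term in the supremum norm, on $\cE_2$.

\emph{Term (I).} By \eqref{eq:design}, the induction hypothesis and $\sum_r|c_r|\le\sqrt R$, this term is at most $\eta(\sqrt R+1)\epsilon_{p-1}\le\epsilon_p/2$.

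\emph{Term (II).} Lemma~\ref{lem:cycle} splits this term into three parts.
\begin{itemize}
\item Each remainder has $|\rho|\le3\Lambda e^{-\ell}$. The remainders contribute at most $3\eta\sqrt R\Lambda e^{-\ell}\le\sigma$, because $L\le T$.
\item The phase has $4WRL$ rounds, of which at most $(4\ell/\Delta)\sqrt{RL}$ are blocked. The vectors $\kappa_j$ contribute at most $\eta(2/L)(4\ell/\Delta)\sqrt{RL}=\sigma$.
\item Before multiplication by $J_k$, each coordinate of the noise part is a sum as in Lemma~\ref{lem:noise}. In a cycle for $\iota_r$, the coefficient vector of $\xi_j$ has supremum norm at most $|c_r|\|\Gamma_j\|_1/L$. Lemma~\ref{lem:noise}(ii) with $b^2=4/(L\Delta)$ bounds the coordinate by $8\sigma$. This part contributes at most $8\eta\sigma\le\sigma$.
\end{itemize}

\emph{Term (III).} In each coordinate, the coefficient vector of $\xi_{i+1}$ in a cycle for $\iota_r$ has supremum norm at most $2H|c_r\alpha_i|/L$. The squares of these bounds sum to at most $12H/L\le12/(L\Delta)$. Lemma~\ref{lem:noise}(ii) bounds the coordinate by $4\sqrt{12}\,\sigma\le14\sigma$.

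The total is at most $\epsilon_p/2+17\sigma=\epsilon_p$.

It remains to justify the uses of Lemma~\ref{lem:noise}. The phase begins in a deterministic round $t_p$. All coefficients are $\cF_{t_p}$-measurable, and they multiply only $\xi_{t+1}$ with $t\ge t_p$. Set them to zero if the algorithm has stopped, if $\iota$ involves an eliminated seed, or if the bound on $P_kF_k$ fails. These events belong to $\cF_{t_p}$, so the hypotheses of the lemma hold surely. There are at most $T$ phases, $2n^2$ contrasts and $m+1\le2n$ coordinates, with two sums for each. A union bound gives failure probability at most $16n^3Te^{-\ell}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Construction.}
Let $d'=\lfloor d_1/2\rfloor$, $M=d'd_2\ge\max\{2,d_1d_2/3\}$ and $N_0=\lceil N/d_1\rceil\ge12/\Delta^2$. For each $g\le d'$, create a \emph{pool} of $N_0$ users with feature $e_g$ and one \emph{source} with feature $e_{d'+g}$. This uses at most $N/2+d_1\le N$ users. Let $\theta_k=e_k$ for $k\le d_2$. All other users and contents have feature zero, and $v\equiv1$.

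For $g\le d'$ and $k\le d_2$, the \emph{community} $\nu=(g,k)$ consists of the pairs $(j,k)$ with $j$ in the pool or the source of $g$. Given rates $\lambda_\nu\le1-\Delta$, set $\mathcal T^*_{g,g,k}=\mathcal T^*_{g,d'+g,k}=\lambda_\nu/N_0$, and set all other entries to zero. If $z$ has total mass $y$ on community $\nu$, then each of its $N_0$ pool pairs is activated with probability $\lambda_\nu y/N_0$. Since $y\le N_0+2$, this is at most $1-\Delta/2$. Assumptions~\ref{as:ber}--\ref{as:decay} hold with $C=d_1K$.

Let $\lambda=1-2\Delta\ge1/2$ and $\varepsilon=\sqrt{M\Delta/(32T)}\le\Delta$. In instance $0$ all rates equal $\lambda$. In instance $\nu$, the rate of community $\nu$ is raised to $\lambda+\varepsilon$. Let $\PP_0$ and $\PP_\nu$ be the laws of $(s_1,a_1,\dots,s_T,a_T)$ in these instances.

\textbf{Cost of a wrong seed.}
A pair in a community with rate $\lambda'$ has $q_a=\gamma\lambda'/(1-\gamma\lambda')$, and all other pairs have $q_a=0$. We have $1-\gamma\lambda\le3\Delta$ and $\gamma\ge3/4$. So in instance $\nu$, every $a\notin\nu$ satisfies
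\[
q^*-q_a\ge\frac{\gamma\varepsilon}{(1-\gamma\lambda)^2}\ge\frac{\varepsilon}{12\Delta^2}.
\]
The diffusion never activates a source. Under either rule, always seeding the source of $\nu$ therefore attains $V^*(s_t)=w^\top s_t+q^*/(1-\gamma)$. By \eqref{eq:value},
\begin{equation}\label{eq:lb}
\E_\nu\reg(T)\ge\frac\varepsilon{12\Delta^2}\sum_{t=1}^T\frac{1-\gamma^t}{1-\gamma}\,\PP_\nu(a_t\notin\nu).
\end{equation}

\textbf{Information bound.}
Suppose community $\nu$ has mass $y>0$. Put $\mu=\lambda y/N_0$ and $\mu'=(\lambda+\varepsilon)y/N_0$. The divergence between the next-state laws of instances $0$ and $\nu$ is at most
\[
N_0\frac{(\mu-\mu')^2}{\mu'(1-\mu')}\le2\varepsilon^2y\Big(1+\frac{\mu'}{1-\mu'}\Big)\le2\varepsilon^2\Big(y+\frac{2y^2}{\Delta N_0}\Big).
\]
For $y=0$ the divergence is zero. The communities are disjoint, so the chain rule and Lemma~\ref{lem:pop} give
\[
\sum_\nu\mathrm{KL}(\PP_0\|\PP_\nu)\le2\varepsilon^2T\Big(\frac1\Delta+\frac{12}{\Delta^3N_0}\Big)\le\frac{4\varepsilon^2T}\Delta=\frac M8 .
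\]
By the inequalities of Pinsker and Jensen, $M^{-1}\sum_\nu\PP_\nu(a_t\in\nu)\le1/M+1/4\le3/4$ for each $t\le T$. Since $T\ge1/(1-\gamma)$, we also have $\sum_{t\le T}(1-\gamma^t)\ge(T/2)(1-e^{-1/2})\ge T/6$. Averaging \eqref{eq:lb} over $\nu$ shows that some instance satisfies
\[
\E_\nu\reg(T)\ge\frac{\varepsilon T}{288\,\Delta^2(1-\gamma)}\ge\frac{\sqrt{d_1d_2T}}{288\sqrt{96}\,\Delta^{3/2}(1-\gamma)} .
\]
As $288\sqrt{96}<3000$, the theorem follows.\qed

\section{Auxiliary Lemmas}

\begin{lem}[Spanners]\label{lem:span}
Let $X$ be a finite set of vectors whose span has dimension $D$. The following can be computed in polynomial time.
\begin{itemize}
\item[(i)] \cite{ak} A basis of the span, drawn from $X$, in which every element of $X$ has all coefficients in $[-2,2]$.
\item[(ii)] \cite[Theorem~3.6]{bmv} At most $3D$ elements of $X$ such that every element of $X$ is a linear combination of them whose coefficient vector has Euclidean norm at most $1$.
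\end{itemize}
\end{lem}
If (ii) returns fewer than $R$ contrasts in \eqref{eq:design}, we pad the list with arbitrary surviving contrasts and give them coefficient zero.

\begin{lem}\label{lem:mult}
Let $X_1,\dots,X_J\in[0,b]$ be adapted to a filtration, with conditional means $\mu_j$ given the past. Each of the following inequalities fails with probability at most $e^{-\ell}$:
\[
\sum_jX_j\le2\sum_j\mu_j+b\ell,\qquad\sum_j\mu_j\le2\sum_jX_j+2b\ell .
\]
\end{lem}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_j(X_j-2\mu_j)/b)$ and $\exp(\sum_j(\mu_j/2-X_j)/b)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\section{Extension to Saturating Seeding on Networks of Any Size}\label{app:opt}

\subsection{An Optimistic Algorithm}

Let $\mathcal X=\{(x_i^\top y)_{i\le N}:y\in\RR^{d_1}\}$. This space contains the columns of $G$. Its dimension is that of the span of the $x_i$, which is at most $m$. Take a $1/2$-net of the dual unit ball of $(\mathcal X,|\cdot|)$, and extend its elements to $\RR^N$ by the Hahn--Banach theorem. We obtain a set $U\subseteq[-1,1]^N$ of size at most $5^m$ such that
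\begin{equation}\label{eq:net}
|y|\le2\max_{u\in U}u^\top y\qquad\text{for all }y\in\mathcal X .
\end{equation}

Call $G'\in\RR^{N\times m}$ \emph{admissible} if its columns lie in $\mathcal X$ and the matrices $G'\Psi_k$ define a model satisfying Assumptions~\ref{as:ber} and \ref{as:decay}. The admissible matrices form a compact set. Define
\[
\mathcal C_t=\{G'\text{ admissible}:\ \|G'^\top u-\hat\vartheta_t(u)\|_{\Sigma_t}\le\beta\text{ for all }u\in U\}.
\]
If this set is empty, replace it by the set of all admissible matrices.

The algorithm updates in round $1$, and in every round $t\le T$ in which $\det\Sigma_t$ exceeds twice its value at the previous update. The rounds from one update until just before the next form an \emph{epoch}. Let $\tau(t)$ be the last update up to round $t$, and let $\tilde V_t$ be the unique solution of
\begin{equation}\label{eq:evi}
\tilde V_t(s)=v^\top s+\gamma\max_{a,\ G'\in\mathcal C_{\tau(t)}}\E_{G'}[\tilde V_t(s')\,|\,s,a].
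\end{equation}
In round $t$ the algorithm finds a maximizer $(a_t,\tilde G_t)$ at $s=s_t$ and plays $a_t$. We do not claim that \eqref{eq:evi} can be solved efficiently.

\subsection{Regret Analysis}

The key fact is that the value functions have a small Lipschitz constant, although their range is large. Coupling Bernoulli variables through common uniform variables gives the following bound. If $V$ is $b$-Lipschitz in $\ell_1$, and $s,s'$ have independent Bernoulli coordinates with mean vectors $\mu,\mu'$, then
\begin{equation}\label{eq:couple}
|\E V(s)-\E V(s')|\le b\,|\mu-\mu'| .
\end{equation}

\begin{lem}[Lipschitz values]\label{lem:lip}
The functions $V^*$ and $\tilde V_t$ are $H$-Lipschitz in $\ell_1$.
\end{lem}
\begin{proof}
For a fixed action, both seeding rules are $1$-Lipschitz in $s$. By \eqref{eq:couple} and Assumption~\ref{as:decay}, the operator in \eqref{eq:evi} maps $H$-Lipschitz functions to functions with Lipschitz constant at most $1+\gamma(1-\Delta)H=H$. The operator is a contraction in the supremum norm, so its fixed point is $H$-Lipschitz. For $V^*$, replace $\mathcal C_{\tau(t)}$ by $\{G\}$.
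\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:conf} and $5^me^{-2m\ell}\le e^{-\ell}$, with probability at least $1-Te^{-\ell}$ the matrix $G$ satisfies the inequalities defining $\mathcal C_t$ for all $t\le T$. We work on this event and on $\cE_0$. Then $O_t=\tilde V_t-V^*$ is nonnegative, by monotonicity of the Bellman operator. By \eqref{eq:net} and Cauchy--Schwarz,
\begin{equation}\label{eq:width}
|(\tilde G_t-G)\phi|\le4\beta\|\phi\|_{\Sigma_{\tau(t)}^{-1}}\qquad\text{for all }\phi\in\RR^m .
\end{equation}
By \eqref{eq:det}, there are at most $1+m\ell/\log2\le2m\ell$ epochs.

Let $\gap_t=V^*(s_t)-Q^*(s_t,a_t)$ and $\mathrm{err}_t=H\sum_k|(\tilde G_t-G)\phi_t^k|$. By \eqref{eq:evi}, \eqref{eq:couple} and Lemma~\ref{lem:lip},
\[
\tilde V_t(s_t)\le Q^*(s_t,a_t)+\gamma\E[O_t(s_{t+1})|\cF_t]+\mathrm{err}_t .
\]
Since $O_t\ge0$, we may drop the factor $\gamma$ and rearrange:
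\[
\gap_t\le\mathrm{err}_t+\big(O_t(s_{t+1})-O_t(s_t)\big)+\big(\E[O_t(s_{t+1})|\cF_t]-O_t(s_{t+1})\big).
\]
We sum the three terms over $t\le T$.

\emph{Model error.} The last round of each epoch contributes at most $2H\Lambda$. In every other round, $\det\Sigma_{t+1}\le2\det\Sigma_{\tau(t)}$. Together with $\Sigma_{t+1}\succeq\Sigma_{\tau(t)}$, this implies $\Sigma_{\tau(t)}^{-1}\preceq2\Sigma_{t+1}^{-1}$. We also have
\[
\sum_k\frac{\|\phi_t^k\|^2_{\Sigma_{t+1}^{-1}}}{|z_t^k|}=\mathrm{tr}(I-\Sigma_{t+1}^{-1}\Sigma_t)\le\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.
\]
By \eqref{eq:width}, \eqref{eq:det}, Cauchy--Schwarz and $\sum_{t,k}|z_t^k|\le T\Lambda$,
\[
\sum_t\mathrm{err}_t\le4\beta H\sqrt{2T\Lambda m\ell}+4H\Lambda m\ell .
\]

\emph{Telescoping term.} The function $O_t$ is $2H$-Lipschitz and does not change within an epoch. Each epoch contributes at most $4H\Lambda$, so the total is at most $8H\Lambda m\ell$.

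\emph{Martingale term.} Revealing $s_{t+1}$ one coordinate at a time gives $O_t(s_{t+1})-\E[O_t(s_{t+1})|\cF_t]=g_t^\top\xi_{t+1}$. Here $g_{t,i}$ is the expected change in $O_t$ when coordinate $i$ goes from $0$ to $1$, given $\cF_t$ and the earlier coordinates. Thus $\|g_t\|_\infty\le2H$ surely. By Lemma~\ref{lem:noise}(ii), the sum is at most $8H\ell\sqrt{T/\Delta}$, except with probability $2e^{-\ell}$.

Adding the three bounds gives
\begin{equation}\label{eq:gaps}
\sum_{t\le T}\gap_t=\cO\big(m\sqrt{\ell^3T/\Delta^3}+m\ell^2/\Delta^2\big).
\end{equation}

\emph{From gaps to regret.} Unrolling the Bellman equation gives $V^*(s_t)-V^\pi_t(s_t)=\sum_{i\ge0}\gamma^i\E[\gap_{t+i}|\cF_t]$. By \eqref{eq:couple} and Lemma~\ref{lem:lip}, $\gap_t\in[0,2H]$ surely. Fix $i\ge1$. At most $i$ rounds $t\le T$ have $t+i>T$, and each contributes at most $2H$. Split the other rounds into residue classes modulo $i$, and apply Lemma~\ref{lem:mult} to each class. Over all $i$ there are at most $T^2$ nonempty classes. So, except with probability $T^2e^{-\ell}$, for all $i\ge0$,
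\[
\sum_{t\le T}\E[\gap_{t+i}|\cF_t]\le2\sum_{t\le T}\gap_t+6iH\ell .
\]
Multiplying by $\gamma^i$ and summing over $i$ yields
\[
\reg(T)\le\frac2{1-\gamma}\sum_{t\le T}\gap_t+\frac{6H\ell}{(1-\gamma)^2}.
\]
With \eqref{eq:gaps}, this is the stated bound. The total failure probability is at most $(2T+2+T^2)e^{-\ell}\le\delta$.
\end{proof}

\end{document}
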